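# How Few Queries Rank Many? A Budget Threshold for K-Way Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many $K$-way ranking queries it takes to realize the D-optimal design for a Plackett-Luce model with $d$ features. The design is a distribution over all $K$-subsets of $N$ items, while an annotator answers a finite list of $T$ queries. Existing guarantees for rounding the distribution need $T\ge d$. We show that $\lceil d/(K-1)\rceil$ queries, the fewest that can give a nonsingular information matrix, already attain D-efficiency $(1-1/K)/e$, and we find them in polynomial time. We then determine the worst-case efficiency loss in high dimension: exactly for $T\le d/7$, and to first order at every budget as $K$ grows. Efficiency $1-1/K$ is a threshold. Reaching efficiency $e^{-c/K}$ takes about $d/(2(c-1))$ queries if $c>1$, and about $Kd(1-c)^2/(2c)$ queries if $c<1$.

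## 1 Introduction

Search engines and reward models are trained on human rankings, and every ranking costs annotator time. Thekumparampil et al. [1] decide what to ask by computing a D-optimal distribution over all $K$-subsets of $N$ items, and then sampling $T$ queries from it. We study how long a list of queries must be before it is nearly as informative, per query, as that distribution.

There are two natural guesses. The information matrix of a query has rank up to $K-1$, which suggests that about $d/K$ queries suffice. But the queries in an optimal design can have rank one, which suggests that $d$ are needed. Each guess is right on one side of a threshold. Since every $K$-subset is allowed, we can move items between queries. This raises the rank of each query. It also displaces the query's centroid, which can cost a $1/K$ fraction of the information.

Our results are the following.

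**(1)** We give a polynomial-time algorithm whose guarantee holds at every budget $T\ge d/(K-1)$ (Section 4). It never enumerates the $K$-subsets.

**(2)** We show how to pass efficiency $1-1/K$ by splitting only some of the optimal queries (Section 5).

**(3)** We prove matching lower bounds that hold for every choice of queries, regardless of computation (Section 6). The algorithm's guarantee is exactly optimal in high dimension when $T\le d/7$.

**(4)** We obtain the worst-case loss at all budgets, and with it the threshold (Section 3). In particular, raising the budget from a large multiple of $d$ to a small multiple of $Kd$ leaves the worst-case loss almost unchanged.

**Related work:** Frank-Wolfe methods for subset designs [1, 3] add one subset per iteration, and the best stated bound for this family is $\tilde O(d/\varepsilon)$ iterations for accuracy $\varepsilon$ [3]. Rounding of rank-one designs is well understood for budgets $T\ge d$ [4, 5, 6]. These guarantees do not improve with $K$, and none gives an efficiency below $d$ queries. Appendix A has a fuller comparison.

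Section 2 defines the problem and Section 3 states the answer. Sections 4 and 5 give upper bounds on the loss, Section 6 gives lower bounds, and Section 7 concludes. Longer proofs are in Appendix B.

## 2 Setting

We write $v^{\otimes2}=vv^\top$ and $n^{\underline j}=n(n-1)\cdots(n-j+1)$. The symbols $\|\cdot\|_F$ and $\preceq$ denote the Frobenius norm and the positive semi-definite (PSD) order.

There are $N$ items with features $x_j\in\mathbb R^d$, whose differences span $\mathbb R^d$. A *query* is a set $S$ of $K\ge2$ distinct items. The annotator ranks it according to a Plackett-Luce model with utilities $x_j^\top\theta_*$. Let $\bar x_S$ be the centroid of $S$, and define its *scatter matrix*

$$C_S=\sum_{j\in S}(x_j-\bar x_S)^{\otimes2}=\frac1K\sum_{\{j,k\}\subseteq S}(x_j-x_k)^{\otimes2}.$$

The information matrix used in [1] is $KC_S$. By symmetry, the Fisher information at $\theta_*=0$ is also a fixed multiple of $C_S$. For every point $c$,

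$$\sum_{j\in S}(x_j-c)^{\otimes2}=C_S+K(\bar x_S-c)^{\otimes2}\succeq C_S. \tag{1}$$

The D-optimal design $\pi_*$ maximizes $\log\det\mathbb E_{S\sim\pi}C_S$ over distributions $\pi$ on queries. Let $C_*=\mathbb E_{\pi_*}C_S$. The *loss* of queries $S_1,\dots,S_T$, which need not be distinct, is

$$\frac1d\log\det C_*-\frac1d\log\det\Big(\frac1T\sum_{t=1}^TC_{S_t}\Big).$$

Their *D-efficiency* is $e^{-\text{loss}}$. The loss is invariant under invertible affine maps of the features. It is infinite if $T(K-1)<d$.

Let $\ell(d,K,T)$ be the supremum, over $N$ and the features, of the smallest loss of $T$ queries. We write $L(K,s)$ for the limit of $\ell(d,K,\lceil sd\rceil)$ as $d\to\infty$. Every claim about $L$ is a claim about both the limit inferior and the limit superior.

Two functions describe the answer:

$$\Lambda(\rho)=-\int_0^1\log(1-\rho t)\,dt=\sum_{j\ge1}\frac{\rho^j}{j(j+1)},\qquad 0<\rho\le1,$$

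$$h(u)=\max_{0\le\eta\le1}\min\Big\{1-\eta,\frac{\eta^2}{2u}\Big\}=1+u-\sqrt{u^2+2u},\qquad u>0.$$

We have $\rho/2\le\Lambda(\rho)\le\rho$, with $\Lambda(1)=1$ and $\Lambda(\rho)\sim\rho/2$ at zero. The function $h$ decreases from $1$ to $0$, and $h(u)\sim1/(2u)$ at infinity. Comparing a sum with an integral gives

$$n^{\underline d}\ge n^de^{-d\Lambda(d/n)}\qquad(n\ge d). \tag{2}$$

## 3 Query Complexity of the Optimal Design

**Theorem 1.** *Let $K\ge2$, $s\ge1/(K-1)$, and $\rho=1/(s(K-1))$.*

*(a) With absolute constants, $L(K,s)=\Theta\big(\frac1{sK}+\min\{\frac1K,\frac1s\}\big)$.*

*(b) If $s\le1/7$, then $L(K,s)=\Lambda(\rho)+\log\frac K{K-1}$.*

*(c) As $K\to\infty$, uniformly in $s$,*

$$L(K,s)=(1+o(1))\Big(\Lambda(\rho)+\frac{h(s/K)}K\Big).$$

The proof combines the bounds of Sections 4 to 6 and is in Appendix B.5. For large $K$, the theorem gives four regimes.

| Budget | Worst-case loss, to first order |
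|---|---|
| $T=d/(K-1)$ | $1$ |
| $d/K\ll T\ll d$ | $d/(2KT)$ |
| $d\ll T\ll Kd$ | $1/K$ |
| $T\gg Kd$ | $d/(2T)$ |

**Corollary 2.** *Fix $c>0$ and let $s_K=\inf\{s:L(K,s)\le c/K\}$. As $K\to\infty$,*

$$s_K\to\frac1{2(c-1)}\quad\text{if }c>1,\qquad \frac{s_K}K\to\frac{(1-c)^2}{2c}\quad\text{if }c<1.$$

*Proof.* The function $K\Lambda(\rho)+h(s/K)$ decreases in $s$. It tends to $1+1/(2s)$ for fixed $s$, and to $h(u)$ for $s=uK$. Set each limit equal to $c$ and use the uniformity in Theorem 1(c). ∎

Thus the required budget jumps by a factor of order $K$ as $c$ crosses $1$.

Sampling from $\pi_*$ does not achieve these budgets. For even $K$, take $K/2$ copies of each of $\pm e_1,\dots,\pm e_d$, and group them by coordinate. The uniform distribution on the $d$ groups is optimal, because its mean scatter is $(K/d)I$ and every query has $\operatorname{tr}C_S\le K$. Sampling from it leaves the information matrix singular for about $d\log d$ rounds.

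## 4 `MixRank`: Building Queries One Item at a Time

Our algorithm optimizes a distribution over single items and turns it into queries by conditional expectations. Call a distribution $q$ on the items *feasible* if $q_j\le1/K$ for all $j$. Let $\Sigma_q$ be the covariance of $x_j$ under $q$. Let $p_j=\mathbb P_{S\sim\pi_*}(j\in S)$. Then $p/K$ is feasible, and (1) with $c$ equal to its mean gives

$$C_*\preceq K\Sigma_{p/K}. \tag{3}$$

### 4.1 Selection Without Repeated Items

Independent draws from $q$ can repeat an item, and a query cannot. The next lemma shows that repeats are unnecessary.

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. Let $\mathcal P$ consist of zero and the stable polynomials with nonnegative coefficients. We use three standard facts [12, 13, 14].

- **(P1)** $\det(A_0+\sum_jy_jA_j)\in\mathcal P$ when all $A_j$ are PSD.
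- **(P2)** $\mathcal P$ is closed under setting a variable to zero, and under $D_q=1+\sum_jq_j\partial_j$ for $q\ge0$.
- **(P3)** Nonzero members of $\mathcal P$ are log-concave on the positive orthant.

**Lemma 3.** *Let $f\in\mathcal P$ be affine in each variable, and let $q$ be a distribution with $q_j\le1/k$ for all $j$. Then some $k$-set $S\subseteq\operatorname{supp}q$ has $f(\mathbf 1_S)\ge D_q^kf(0)$. The inner loop of Algorithm 1 finds such a set.*

The proof is in Appendix B.1.

### 4.2 One Query Is Worth $K-1$ Samples

Fix a feasible $q$ and translate the features so that their mean under $q$ is zero. For PSD $M$, define the potential

$$\Phi_m(M)=(1+\partial_z)^m\det(M+z\Sigma_q)\big|_{z=0}.$$

If $\det(M+z\Sigma_q)=\sum_jc_jz^j$, then $c_j\ge0$ and $\Phi_m(M)=\sum_jc_jm^{\underline j}$. With $a_j=(x_j,1)\in\mathbb R^{d+1}$, let

$$f(y)=(1+\partial_z)^m\det\Big(\operatorname{diag}(M+z\Sigma_q,0)+\sum_jy_ja_j^{\otimes2}\Big)\Big|_{z=0}. \tag{4}$$

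**Proposition 4.** *For every PSD $M$ and $m\ge0$, some query $S$ has $\Phi_m(M+C_S)\ge\Phi_{m+K-1}(M)$.*

*Proof.* By (P1) and (P2), $f\in\mathcal P$. It is affine in each $y_j$, because $a_j^{\otimes2}$ has rank one. A Schur complement gives $f(\mathbf 1_S)=K\Phi_m(M+C_S)$.

Since $\sum_jq_ja_j^{\otimes2}=\operatorname{diag}(\Sigma_q,1)$, we have $f(tq)=tP(t)$, where $P(t)=(1+\partial_t)^m\det(M+t\Sigma_q)$. Hence

$$D_q^Kf(0)=(1+\partial_t)^K[tP(t)]\big|_{t=0}=K(1+\partial_t)^{K-1}P(0)=K\Phi_{m+K-1}(M).$$

Now apply Lemma 3 with $k=K$. ∎

Let $n=T(K-1)\ge d$. Applying the proposition $T$ times gives queries with

$$\det\Big(M+\sum_{t=1}^TC_{S_t}\Big)\ge\Phi_n(M)\ge\det\big(M+(n-d)\Sigma_q\big). \tag{5}$$

> **Algorithm 1: `MixRank`**
>
> 1. Find a feasible $q$ maximizing $\log\det\Sigma_q$. Center the features and set $M=0$.
> 2. For $t=1,\dots,T$:
>    - Define $f$ by (4) with $m=(T-t)(K-1)$. Set $S=\emptyset$ and $r=q$.
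>    - For $k=K,\dots,1$: add to $S$ the item $i\in\operatorname{supp}r$ that maximizes $D_r^{k-1}f(\mathbf 1_S+e_i)$. If $k>1$, condition $r$ on not drawing $i$.
>    - Set $S_t=S$ and add $C_S$ to $M$.

**Theorem 5.** *For all features and all $T\ge d/(K-1)$, the loss of `MixRank` is at most*

$$\Lambda\Big(\frac d{T(K-1)}\Big)+\log\frac K{K-1}.$$

*Proof.* By (5), $\det\sum_tC_{S_t}\ge\Phi_n(0)=n^{\underline d}\det\Sigma_q$. By (3) and the choice of $q$, $\det\Sigma_q\ge K^{-d}\det C_*$. Now use (2). ∎

The algorithm runs in polynomial time. Since $\det\Sigma_q=\det\sum_jq_ja_j^{\otimes2}$, step 1 is a concave program in $N$ variables. Solving it to additive error $d\xi$ adds at most $\xi$ to the loss. Step 2 evaluates at most $TKN$ scores. Each is a linear function of the coefficients of a bivariate determinant of degree at most $d+1$, and these can be found by interpolation.

## 5 Passing the Threshold

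The term $\log\frac K{K-1}$ in Theorem 5 is the price of mixing items. We can avoid it by keeping the optimal queries whole, as in the rank-one argument of [4].

**Proposition 6.** *If $T\ge d$, then $\ell(d,K,T)\le\Lambda(d/T)$.*

*Proof.* Draw the queries independently from $\pi_*$, and expand $\det\sum_tC_{S_t}$ in mixed discriminants. All terms are nonnegative. Each of the $T^{\underline d}$ terms with distinct indices has mean $\det C_*$. Now use (2). ∎

When $T$ is of order $Kd$, it is better to decide separately for each query. Normalize $C_*=I$ and let $\eta_S=\|C_S\|_F/d$. Keeping $S$ whole costs $\eta_S^2d/(2T)$ through sampling variance. Splitting it costs only $(1-\eta_S)/K$, if the pieces are stratified along the leading eigenvectors of $C_S$. Taking the cheaper option leads to the function $h$.

**Theorem 7.** *Fix $u_0>0$. If $d\ge K^5$ and $T\ge u_0Kd$, then*

$$\ell(d,K,T)\le\frac{h(T/(Kd))+o(1)}K,$$

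*where the $o(1)$ term depends only on $K$ and $u_0$, and vanishes as $K\to\infty$.*

The proof is in Appendix B.2.

## 6 Lower Bounds

A *gadget* is a list of $K$ unit vectors with sum zero. Our hard instances consist of many randomly embedded copies of one gadget. The next lemma reduces their analysis to a question about a single query.

**Lemma 8.** *Fix a gadget, $\tau>0$ and $\phi$. Suppose that $\log\det(I+\tau\tilde C)\le\phi$ whenever $\tilde C$ is the scatter matrix of $K$ items chosen from mutually orthogonal copies of the gadget. Then*

$$L(K,s)\ge1+\log(sK\tau)-s\phi.$$

We apply it to two gadgets. The first consists of orthogonal antipodal pairs. The second combines a regular simplex with a heavy component of low rank. The simplex makes splitting expensive, and the heavy component makes keeping expensive.

**Theorem 9.** *Let $s\ge1/(K-1)$ and $\rho=1/(s(K-1))$.*

*(i) If $s\le1/7$, then $L(K,s)\ge\Lambda(\rho)+\log\frac K{K-1}$.*

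*(ii) For every $\eta\in[0,1]$, with $\kappa=(\eta K+2)/(sK)$,*

$$L(K,s)\ge\frac1{1+\kappa}\Big(\frac{1-5\eta}{2sK}+\min\Big\{\frac{1-\eta}K,\frac{\eta^2}{2s}\Big\}\Big).$$

The proofs are in Appendices B.3 and B.4.

## 7 Conclusions

We determined the worst-case cost of replacing the $K$-way D-optimal design by $T$ queries. Below efficiency $1-1/K$, a query can do the work of $K-1$ rank-one samples. Well above that level, the worst-case loss is that of one sample per query. The saving depends on the freedom to mix items: if queries are confined to separate lists of $K$ items, then rank-one lists force $T\ge d$.

Three questions remain open. First, for fixed $K$ and $s>1/7$, we know $L(K,s)$ only up to constants. Second, the constructions of Section 5 take $\pi_*$ as input, and we do not claim that they are efficient. Third, our results concern the parameter-free objective of [1], and the Fisher information at a large $\theta_*$ may behave differently.

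## A Related Work

Mukherjee et al. [2] study designs over a given collection of lists. The extension to all $K$-subsets is due to [1], whose convergence bound scales with $\binom NK$. Lee and Oh [3] study top-choice feedback. They give an integer-programming oracle and a polynomial-time surrogate with an instance-dependent error. Their surrogate uses the lifting $x\mapsto(x,1)$, as does (4). For arbitrary PSD matrices, $O(d/\varepsilon^2)$ weighted terms give a spectral approximation [8], and $d$ terms can be necessary.

The ratio $n^{\underline d}/n^d$ and its derandomization come from rank-one design with repetitions [4, 5, 7]. The operators $1+\partial$ come from the method of interlacing polynomials [15]. We prove Lemma 3 because the versions of that rounding in [4, 5] may repeat items.

The matrix $C_S$ is also the information matrix of a block in a linear model with fixed block effects, where exchange heuristics are standard [10]. Choosing $T$ blocks can be written as determinant maximization under partition constraints [9]. That literature compares with the best list of $T$ queries, so it does not say how large $T$ must be. The factor $1-1/K$ appears as an integrality gap for choosing a single dispersed set in [11].

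## B Proofs

### B.1 Proof of Lemma 3

Write $D_i=1+\partial_i$, so that $D_if(y)=f(y+e_i)$. The case $k=1$ holds because $D_q=\sum_iq_iD_i$.

For $k\ge2$, let $i\in\operatorname{supp}q$ maximize $D_iD_q^{k-1}f(0)$. Let $w=q_i$, and let $r$ be $q$ conditioned on not drawing $i$. Then $r_j\le1/(k-1)$ and $D_q=wD_i+(1-w)D_r$. Define

$$u_m=D_i^mD_r^{k-m}f(0),\qquad\Delta_m=u_{m+1}-u_m.$$

It suffices to prove $u_1\ge D_q^kf(0)$, because induction then applies to $(D_if,r,k-1)$.

We first claim that

$$\Delta_{m+1}>0\implies\Delta_m\ge\Delta_{m+1}\qquad(0\le m\le k-2). \tag{6}$$

Let $g=D_i^mD_r^{k-2-m}f\in\mathcal P$, and let $\partial_r=\sum_jr_j\partial_j$. Let $\alpha,\beta,\gamma,\delta\ge0$ be the values of $\partial_ig$, $\partial_rg$, $\partial_i\partial_rg$, $\partial_r^2g$ at zero. Since $\partial_i^2g=0$,

$$\Delta_m=\alpha-\beta+\gamma-\delta,\qquad\Delta_{m+1}=\alpha-\beta-\gamma.$$

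At any positive point, the derivative of $g$ in the direction $(\partial_rg)e_i-(\partial_ig)r$ is zero. By (P3), the second derivative in that direction is nonpositive. Letting the point tend to zero gives $\alpha^2\delta\le2\alpha\beta\gamma$. If $\Delta_{m+1}>0$, then $\alpha>\beta$, and so $\delta\le2\gamma$. This proves (6).

Let $J'\sim\operatorname{Bin}(k-1,w)$. By the choice of $i$,

$$0\le(D_i-D_q)D_q^{k-1}f(0)=(1-w)\,\mathbb E\Delta_{J'}.$$

If $\Delta_0<0$, then (6) shows that no $\Delta_m$ is positive, and so $\mathbb E\Delta_{J'}<0$. Hence $\Delta_0\ge0$. Now (6) gives $\Delta_m\le\Delta_0$ for all $m$, so $u_m\le u_1+(m-1)\Delta_0$. With $J\sim\operatorname{Bin}(k,w)$,

$$D_q^kf(0)=\mathbb Eu_J\le u_1+(kw-1)\Delta_0\le u_1.\qquad∎$$

### B.2 Proof of Theorem 7

Normalize $C_*=I$. By the first-order optimality conditions [16], every query has $\operatorname{tr}C_S\le d$, with equality on the support of $\pi_*$. We need two lemmas.

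**Lemma 10.** *Let $K\ge25$ and $d\ge K^2$. For all $S,S'$ in the support of $\pi_*$ and every item $j$,*

$$\|x_j-\bar x_S\|^2\le\frac{6d}K,\qquad\|\bar x_S-\bar x_{S'}\|^2\le\frac{5d}{K^2},\qquad p_j\le\frac{5K}d.$$

*Proof.* Let $y_j=x_j-\bar x_S$ and $\gamma=(K+1)/(K-1)$. Replacing $i\in S$ by $j\notin S$ changes the trace by $\|y_j\|^2-\|y_i\|^2-\|y_j-y_i\|^2/K$, which must be nonpositive. By the triangle inequality,

$$\|y_j\|\le\gamma\|y_i\|\qquad(i\in S,\ j\notin S). \tag{7}$$

Let $\Pi$ project onto the orthogonal complement of $\{y_i:i\in S\}$. By (1),

$$d-K\le\operatorname{tr}(\Pi C_*)\le\mathbb E_{S''\sim\pi_*}\sum_{j\in S''}\|\Pi y_j\|^2.$$

So some $j\notin S$ has $\|y_j\|^2\ge(d-K)/K$. By (7), every $i\in S$ has $\|y_i\|^2\ge(1-5/K)d/K$. These $K$ squared norms sum to $d$, so each is at most $6d/K$. For $j\notin S$, (7) gives $\|y_j\|^2\le\gamma^2d/K$. This proves the first bound.

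Match $S'\setminus S$ with $S\setminus S'$. By (1) and (7),

$$d+K\|\bar x_S-\bar x_{S'}\|^2=\sum_{j\in S'}\|y_j\|^2\le\gamma^2d.$$

Since $\gamma^2-1\le5/K$, the second bound follows.

Finally, suppose that $p_j>0$, and choose $S\ni j$. The bounds above give $\langle y_j,x_j-\bar x_{S'}\rangle\ge\|y_j\|^2/2$ for every $S'$ in the support. Hence $\|y_j\|^2=y_j^\top C_*y_j\ge p_j\|y_j\|^4/4$, and so $p_j\le4/\|y_j\|^2\le5K/d$. ∎

**Lemma 11.** *Let $W$ be the average of $n\ge d$ independent copies of a PSD matrix $A$ with $\mathbb EA=I$ and $\operatorname{tr}A\le7d$. For $0<\epsilon\le1/e$,*

$$\mathbb E\log\det(W+\epsilon I)\ge-\frac{\mathbb E\|A\|_F^2}{2n}-O\big(d\,(d/n)^{3/2}\log(1/\epsilon)\big).$$

*Proof.* Treating $\lambda\ge1/2$ and $0\le\lambda<1/2$ separately gives

$$\log(\lambda+\epsilon)\ge(\lambda-1)-\tfrac12(\lambda-1)^2-8|\lambda-1|^3\log(1/\epsilon).$$

Let $Y=A-I$. Then $\|Y\|\le7d$ and $\mathbb EY^2\preceq7dI$. Thus $\mathbb E\operatorname{tr}(W-I)^2\le\mathbb E\|A\|_F^2/n\le7d^2/n$. Expanding the fourth power and using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$ gives

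$$\mathbb E\operatorname{tr}(W-I)^4\le\frac{\mathbb E\operatorname{tr}Y^4}{n^3}+\frac{3\operatorname{tr}\big[(\mathbb EY^2)^2\big]}{n^2}=O\big(d\,(d/n)^2\big).$$

By Cauchy-Schwarz, $\mathbb E\operatorname{tr}|W-I|^3=O(d\,(d/n)^{3/2})$. Sum the scalar inequality over the eigenvalues of $W$ and take expectations. ∎

We now prove the theorem. Let $s=T/d$ and $\eta_S=\|C_S\|_F/d$. Call a set $S$ in the support *split* if $(1-\eta_S)/K<\eta_S^2/(2s)$, and *kept* otherwise. Let $\beta$ be the probability of a split set, and let $\pi'$ be $\pi_*$ conditioned on that event. If $\beta=0$, all terms involving $\pi'$ are omitted.

Move the origin to $\mathbb E_{\pi'}\bar x_S$, and define

$$B=\mathbb E_{\pi'}C_S,\qquad\Xi=\mathbb E_{\pi'}\bar x_S^{\otimes2},\qquad H=B+K\Xi.$$

Then $\beta B\preceq I$. By Lemma 10 and convexity, $\|x_j\|^2\le6d/K$ and $\operatorname{tr}\Xi\le5d/K^2$.

**Step 1: ordering a split set.** Let $b=\lceil\sqrt K\rceil$. Divide the positions $1,\dots,K$ into consecutive *runs* of length $b$, where the last may be shorter. For a list $v=(v_1,\dots,v_K)$, let

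$$Q(v)=\sum_kv_k^{\otimes2}-\frac1b\sum_{\text{runs }U}\Big(\sum_{k\in U}v_k\Big)^{\otimes2}.$$

Then $0\preceq Q(v)\preceq\sum_kv_k^{\otimes2}$, and each full run contributes its own scatter matrix. We claim that the features of $S$ can be ordered as a list $x(S)$ with

$$\operatorname{tr}Q(x(S))\le d\,(1-\eta_S+o(1)). \tag{8}$$

Let $r$ be the largest integer with $r^r\le K^{1/4}$, and let $\Pi$ project onto the top $r$ eigenvectors of $C_S$. The remaining eigenvalues are at most $d/r$. So $\|C_S\|_F^2\le(\operatorname{tr}\Pi C_S)^2+d^2/r$, and hence $\operatorname{tr}\Pi C_S\ge d(\eta_S-r^{-1/2})$.

The projected features lie in an $r$-dimensional cube of side $2\sqrt{6d/K}$. Cut it into $r^r$ equal cells, each of squared diameter $24d/(Kr)$, and list the items cell by cell. By (1), the full runs that lie within one cell contribute at most $24d/r+d-\operatorname{tr}\Pi C_S$ to $\operatorname{tr}Q$ in total. There are at most $r^r$ other runs, and each contributes at most $6bd/K$. Since $r\to\infty$ and $r^rb/K\to0$, this proves (8).

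**Step 2: mixing split sets.** Draw $b$ independent sets from $\pi'$ and order each as in Step 1. Independently for each run, choose a uniformly random injection $\iota$ from its positions into $\{1,\dots,b\}$. Let $X_k$ be the $k$-th feature vector of set number $\iota(k)$, and let $C'$ be the scatter matrix of $X_1,\dots,X_K$. This list may repeat an item, which we repair in Step 4.

We have $\mathbb E\sum_kX_k^{\otimes2}=H$ and $\mathbb E\sum_kX_k=0$. Two distinct positions use the same set with probability $0$ if they share a run, and with probability $1/b$ otherwise. Therefore

$$\mathbb E\Big(\sum_kX_k\Big)^{\otimes2}=R+\frac{K^2}b\,\Xi,\qquad R=\mathbb E_{\pi'}Q\big(x(S)-\mathbb E_{\pi'}x(S)\big).$$

Since $Q$ is a quadratic form with PSD values, $0\preceq R\preceq\mathbb E_{\pi'}Q(x(S))\preceq H$. It follows that

$$\mathbb EC'=B+K(1-1/b)\,\Xi-R/K.$$

**Step 3: the random query.** With probability $\beta$, use the mixed list. Otherwise, draw from $\pi_*$ conditioned on a kept set. Let $A$ be the resulting scatter matrix and $\bar A=\mathbb EA$. Then $\operatorname{tr}A\le6d$. Item $j$ appears $p_j$ times in expectation, so (1) gives $\bar A\preceq K\Sigma_{p/K}$.

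By Step 2, $\bar A=F-\beta R/K$, where $F=I+\beta K(1-1/b)\,\Xi\succeq I$ and $\beta R\preceq2F$. Hence $\bar A\succeq(1-2/K)I$. Using also (8),

$$-\frac1d\log\det\bar A\le\frac{\beta\operatorname{tr}R}{d(K-2)}\le\frac{\mathbb E_{\pi_*}[(1-\eta_S)\mathbf 1_{\rm split}]+o(1)}K. \tag{9}$$

Next, $\|C'\|_F^2\le\sum_{k,k'}\langle X_k,X_{k'}\rangle^2$. In expectation, at most $K+K^2/b$ pairs have $\iota(k)=\iota(k')$, and they contribute $O(d^2/b)$. In every other pair, the two vectors are independent given $\iota$. These pairs contribute at most $\operatorname{tr}H^2$, and

$$\beta\operatorname{tr}H^2\le2\beta\operatorname{tr}B^2+2(K\operatorname{tr}\Xi)^2\le2d+50d^2/K^2.$$

Therefore

$$\mathbb E\|A\|_F^2\le d^2\big(\mathbb E_{\pi_*}[\eta_S^2\mathbf 1_{\rm kept}]+o(1)\big). \tag{10}$$

A repeated item must come from two different sets. Let $p'_j$ be the inclusion probabilities under $\pi'$, so that $\beta p_j'\le p_j$. By Lemma 10, the random query has a repeat with probability at most $\beta\sum_j(p'_j)^2\le5K^2/d$.

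**Step 4: sampling and repair.** Let $\epsilon=K^{-3/2}$, $T_1=\lceil\epsilon T\rceil$, and $T_0=T-T_1$. Draw $T_0$ independent random queries. Apply Lemma 11 to the matrices $\bar A^{-1/2}A_t\bar A^{-1/2}$, with $\epsilon/2$ as the regularizer.

Replace every list that has a repeat by an arbitrary query. Each replacement lowers the regularized log-determinant by at most $14d/(\epsilon T_0)$. The expected total decrease is at most $70K^2/\epsilon$, which is $o(d/K)$ because $d\ge K^5$.

Since $s\ge u_0K$, the error term in Lemma 11 is also $o(d/K)$. By (9) and (10), some $T_0$ valid queries have total scatter $M$ with

$$\frac1d\log\det\Big(\frac M{T_0}+\frac\epsilon2\bar A\Big)\ge-\mathbb E_{\pi_*}\min\Big\{\frac{1-\eta_S}K,\frac{\eta_S^2}{2s}\Big\}-\frac{o(1)}K\ge-\frac{h(s/K)+o(1)}K.$$

It remains to supply the regularizer. Choose the last $T_1$ queries by (5) with $q=p/K$. For large $K$,

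$$(T_1(K-1)-d)\,\Sigma_q\succeq\frac{T_1(K-1)-d}K\,\bar A\succeq\frac{\epsilon T_0}2\,\bar A.$$

So the total scatter of all $T$ queries has determinant at least $\det(M+\epsilon T_0\bar A/2)$. Since $\log(T/T_0)=o(1/K)$, the theorem follows. ∎

### B.3 Proof of Lemma 8

Fix $K$ and $s$, and let $T=\lceil sd\rceil$. Take $d^3$ mutually orthogonal copies of the gadget. Map them to $\mathbb R^d$ by a matrix $Z$ with independent standard Gaussian entries. This gives $N=Kd^3$ items, with $C_S=Z\tilde C_SZ^\top$.

The scatter matrices of the $d^3$ copies are independent. They have mean $KI$, and their entries have variance $O_K(1)$. So their average is within $o(1)$ of $KI$ in Frobenius norm, with probability tending to one. On that event,

$$\log\det C_*\ge d\log K-o(d).$$

Now fix $T$ queries, and let $\lambda$ be the vector of eigenvalues of $\tilde M=\sum_t\tilde C_{S_t}$. By rotation invariance and the Cauchy-Binet formula, $\det(Z\tilde MZ^\top)$ has the law of

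$$\sum_{|J|=d}\Big(\prod_{j\in J}\lambda_j\Big)\det(Z_J)^2.$$

Each $\det(Z_J)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$. For an integer $m\ge1$, the $L^m$ norm of $\chi_k^2$ is $(k(k+2)\cdots(k+2m-2))^{1/m}\le k+m-1$. Let $e_d$ denote the elementary symmetric polynomial. By Minkowski's inequality,

$$\big\|\det(Z\tilde MZ^\top)\big\|_{L^m}\le e_d(\lambda)\,d!\binom{d+m-1}d.$$

Take $m=\lceil\sqrt d\rceil$, so that the binomial coefficient is $e^{o(d)}$. By Markov's inequality, the determinant exceeds this bound by a factor $\exp(d^{3/4})$ with probability at most $\exp(-d^{5/4})$. There are at most $N^{KT}=e^{O(d\log d)}$ lists of queries. Hence, with probability tending to one, every list satisfies

$$\det\sum_tC_{S_t}\le e^{o(d)}(d/e)^d\,e_d(\lambda).$$

Finally, $\det(I+A+A')\le\det(I+A)\det(I+A')$ for PSD $A$ and $A'$. Thus

$$e_d(\lambda)\le\tau^{-d}\det(I+\tau\tilde M)\le\tau^{-d}e^{T\phi}.$$

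Every list therefore has loss at least $1+\log(sK\tau)-s\phi-o(1)$. ∎

### B.4 Proof of Theorem 9

Let $G$ be the Gram matrix of $K$ items chosen from orthogonal copies of a gadget, and let $P=I-\mathbf 1\mathbf 1^\top/K$. Their scatter matrix $\tilde C$ has the same nonzero eigenvalues as $PGP$.

**Part (i).** The hypotheses force $K\ge8$. The gadget consists of antipodal pairs, together with one equilateral triangle if $K$ is odd, all in mutually orthogonal subspaces.

Let $7/K\le\sigma<1$, $\tau=\sigma/(1-\sigma)$, and $H=I+\sigma(G-I)$. Then $I+\tau G=(1+\tau)H$. Compressing this matrix to $\mathbf 1^\perp$ gives

$$\det(I+\tau\tilde C)=(1+\tau)^{K-1}\det H\cdot\frac{\mathbf 1^\top H^{-1}\mathbf 1}K.$$

The matrix $H$ is block diagonal. For a block $H_U$, let $R_U=\mathbf 1^\top H_U^{-1}\mathbf 1-|U|$. There are four types of block.

| Block | $R_U$ | $\det H_U\cdot(1+R_U/K)$ |
|---|---|---|
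| single item | $0$ | $1$ |
| antipodal pair | $\frac{2\sigma}{1-\sigma}$ | $1-\sigma^2+\frac{2\sigma(1+\sigma)}K$ |
| two vertices of a triangle | $\frac{\sigma}{1-\sigma/2}$ | $1-\frac{\sigma^2}4+\frac{\sigma(1+\sigma/2)}K$ |
| whole triangle | $\frac{3\sigma}{1-\sigma}$ | $1-\frac{3\sigma^2+\sigma^3}4+\frac{3\sigma(1+\sigma/2)^2}K$ |

Since $1/K\le\sigma/7$, every entry in the last column is at most $1$. Since every $R_U\ge0$,

$$\frac{\mathbf 1^\top H^{-1}\mathbf 1}K=1+\sum_U\frac{R_U}K\le\prod_U\Big(1+\frac{R_U}K\Big).$$

So Lemma 8 applies with $\phi=(K-1)\log(1+\tau)$, and gives

$$L(K,s)\ge1+\log(sK\sigma)+(1/\rho-1)\log(1-\sigma).$$

We may let $\sigma\uparrow\rho$, because $K\rho>7$. The limit is $\Lambda(\rho)+\log\frac K{K-1}$.

**Part (ii).** Let $\Gamma_0$ be the Gram matrix of a regular simplex, with unit diagonal and off-diagonal entries $-1/(K-1)$. Let $\Omega$ be the Gram matrix of $K$ planar unit vectors. They are split equally between $\pm e_1$, except that for odd $K$ three of them form an equilateral triangle with a vertex at $e_1$. The gadget has Gram matrix $(1-\eta)\Gamma_0+\eta\Omega$. Hence $\|G\|\le\eta K+2$.

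Let $\tau=1/(sK)$ and $w=\mathbf 1^\top G\mathbf 1/K$. Then $\operatorname{tr}\tilde C=K-w$, and

$$\|\tilde C\|_F^2=\|G\|_F^2-2\|G\mathbf 1\|^2/K+w^2\ge\|G\|_F^2-2(\eta K+2)w.$$

The eigenvalues of $\tau\tilde C$ lie in $[0,\kappa]$, where $\log(1+x)\le x-x^2/(2(1+\kappa))$. Therefore

$$1-s\log\det(I+\tau\tilde C)\ge\frac1{1+\kappa}\Big(\frac wK+\frac{\|G\|_F^2}{2sK^2}\Big). \tag{11}$$

Suppose that the query takes $a_c$ items from copy $c$, and let $\omega=\sum_ca_c^2/K^2\in[0,1]$. The simplex component gives

$$w\ge\frac{1-\eta}K\sum_c\frac{a_c(K-a_c)}{K-1}\ge(1-\eta)(1-\omega).$$

At most two of the planar vectors are off the axis. So every $a\times a$ principal submatrix of $\Omega$ has squared Frobenius norm at least $a^2-4a$. The two components of $G$ are PSD, so their inner product is nonnegative. Hence

$$\|G\|_F^2\ge(1-\eta)^2K+\eta^2(\omega K^2-4K)\ge(1-5\eta)K+\eta^2\omega K^2.$$

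The bracket in (11) is therefore at least

$$\frac{1-5\eta}{2sK}+(1-\omega)\frac{1-\eta}K+\omega\frac{\eta^2}{2s}.$$

The last two terms are at least $\min\{(1-\eta)/K,\eta^2/(2s)\}$ together. Since $sK\tau=1$, Lemma 8 gives the claim. ∎

### B.5 Proof of Theorem 1

Part (b) follows from Theorem 5 and Theorem 9(i).

For the upper bound in (a), use Theorem 5 when $s\le K$ and Proposition 6 when $s>K$. For the lower bound, use (b) when $s\le1/7$. Otherwise, use Theorem 9(ii) with $\eta=1/10$, for which $\kappa\le8$.

For (c), it suffices to consider sequences with $K\to\infty$ along which $u=s/K$ converges in $[0,\infty]$. By (b), we may assume that $s>1/7$. Then $\Lambda(\rho)\sim1/(2sK)$.

The upper bound follows from Theorem 5 if $u\to0$, from Theorem 7 if $u$ has a positive finite limit, and from Proposition 6 if $u\to\infty$.

For the lower bound, apply Theorem 9(ii) with $\eta=\sqrt{u^2+2u}-u$. The minimum there equals $h(u)/K$. There are two cases.

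- If $u\to0$, then $\eta\to0$ and $\kappa\to0$. The first term is $(1+o(1))\Lambda(\rho)$.
- Otherwise $s\to\infty$, so again $\kappa\to0$. The first term and $\Lambda(\rho)$ are both $O(1/(sK))$. This is negligible next to $h(u)/K$, which has order $1/s$.

In both cases, the lower bound matches the upper bound. ∎
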